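\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\CoVaR}{{\rm CoVaR}_{\alpha,\beta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{\bf Dimension-Free Monte-Carlo Estimation of CoVaR\\ for Polynomial Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent CoVaR is a quantile of one portfolio loss given that another loss equals its value-at-risk. We ask how well it can be estimated when the conditioning loss is known only to be a polynomial of degree at most $k$ in Gaussian risk factors. We develop an estimator that uses $O(k^2n)$ portfolio valuations and has error of order $n^{-1/2}$ at all pairs of confidence levels outside a set of arbitrarily small area $\eta$. Apart from the scale of the second loss, the constant depends only on $k$ and $\eta$, and not on the positions or the number of risk factors. The estimator is asymptotically normal at almost every pair of levels. The analysis rests on a Sard theorem for Gaussian polynomials that is uniform in the dimension. We also show that the rate is optimal, and that approximating CoVaR at a prescribed pair of levels is NP-hard.
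\end{abstract}

\section{Introduction}

When one financial institution suffers a large loss, the outlook for the others changes. \citet{AB} measure this effect by $\CoVaR$, the $\beta$-quantile of a loss $Y$ given that a loss $X$ equals its $\alpha$-quantile. For large books with nonlinear positions, simulation is the natural way to compute it. Ordinary simulation, however, never produces a scenario that satisfies the condition.

\citet{HLH} give two ways around this difficulty. Their batching estimator requires a smooth joint distribution and converges at the rate $n^{-1/3}$. Their importance-sampling (IS) inspired estimator is designed for delta-gamma portfolios, whose losses are quadratic in Gaussian risk factors. It solves the equation $X=x$ for the last risk factor and gives each root a weight inversely proportional to the slope there. They suggest that the same idea may work whenever the roots can be found.

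Their analysis of the rate $n^{-1/2}$ assumes negative moments of the slope, which they expect to be finite when there are many risk factors. A large dimension does not ensure this. If $X=Z_1^2+\cdots+Z_d^2$ with $d\ge2$, the weight is of order $(x-\xi)^{-1/2}$ as the chi-squared variable $\xi=Z_1^2+\cdots+Z_{d-1}^2$ increases to $x$. Its variance is therefore infinite for every $x>0$.

Other general methods also need regularity assumptions. Kernel and nearest-neighbor estimators attain $n^{-2/5}$ given two derivatives \citep{BG}. Malliavin weights \citep{FLLL} and generalized likelihood ratios \citep{PFHH} attain $n^{-1/2}$ provided that weights containing an inverse derivative of $X$ are square integrable. For Gaussian polynomials, \citet{HMP} prove dimension-free bounds on negative moments of the gradient when the top Wiener chaos component is close to normal. For arbitrary polynomials, the dimension-free theory gives only fractional smoothness of the density \citep{CW,BKZ,KZ}, and globally no more is true.

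This leads to the following question. \emph{Suppose that the delta-gamma expansion of $X$ is continued to an arbitrary order $k$, and that nothing is assumed about its coefficients. Does the degree alone make CoVaR estimable at the rate $n^{-1/2}$, however many risk factors there are?}

We show that it does at most confidence levels. Our estimator finds the roots of $X=x$ on random ellipses and weights them by the size of the full gradient. For all $(\alpha,\beta)$ outside a set of area $\eta$, it satisfies
\[
\Pr\big\{|\hat Y-\CoVaR|>\varepsilon\sigma\big\}\le\frac{C(k,\eta)}{n\varepsilon^2},\qquad n\ge1,\quad 0<\varepsilon\le1,
\]
where $\sigma$ is the root-mean-square gradient of $Y$. The loss $Y$ need not be a polynomial, and $(X,Y)$ need not have a joint density. To our knowledge, this is the first bound of this order for polynomials of general degree without a nondegeneracy assumption. We complement it with two negative results. No method based on valuations has a better dimension-free rate. And, unless ${\rm NP}\subset{\rm BPP}$, no polynomial-time method has such a guarantee at a prescribed pair of levels, such as $\alpha=\beta=0.95$.

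The main obstacle is the set of critical values of $X$, near which the weights may blow up. In a fixed dimension this set is finite. But the cubic
\begin{equation}\label{kupka}
\sum_{i=1}^d2^{-i}(3z_i^2-2z_i^3)
\end{equation}
has every multiple of $2^{-d}$ in $[0,1)$ as a critical value. This is the mechanism by which Sard's theorem fails in infinite dimensions \citep{Kupka,BM}. We prove that a quantitative Sard theorem nevertheless holds uniformly in $d$ once an event of very small Gaussian probability is discarded. The proof combines a structure theorem of \citet{Kane14,Kane17} with the finite-dimensional theorem of \citet{Yomdin}.

The construction of the estimator uses known ideas. The representation behind it is a form of Rice's formula \citep{AW}. Gaussian ellipses underlie the sampler of \citet{MAM} and the surface-area bound of \citet{Kane11}. \citet{ME} use integral geometry to remove the dependence of conditional-sampling weights on the angle of intersection. Our contribution is the uniform analysis, together with the results on its limits.

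Section \ref{sec:def} sets up the problem and Section \ref{sec:est} describes the estimator. Section \ref{sec:sard} proves the Sard theorem and applies it to the weights. Section \ref{sec:asy} establishes the rate and the limit distribution, Section \ref{sec:lim} gives the negative results, and Section \ref{sec:con} concludes.

\section{Problem Definition}\label{sec:def}

Let $Z$ be a standard normal vector in $\R^d$, and let $X=g(Z)$ and $Y=h(Z)$. Correlations among the risk factors can be absorbed into $g$ and $h$. Except in Section \ref{sec:lim}, which constructs particular portfolios, the following is our only assumption.

\begin{assumption}\label{ass}
The function $g$ is a nonconstant polynomial of degree at most $k$. The function $h$ is locally Lipschitz, and $\sigma^2=\E|\nabla h(Z)|^2\in(0,\infty)$.
\end{assumption}

The Gaussian Poincar\'e inequality gives $\Var(Y)\le\sigma^2$. If $h$ is also a polynomial of degree at most $k$, then $\sigma^2\le k\Var(Y)$.

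Because $\nabla g\ne0$ almost everywhere (a.e.), $X$ has a density $f$. Let $F$ be its distribution function and let $v_\alpha=F^{-1}(\alpha)$. With $G(y|x)=\Pr\{Y\le y\,|\,X=x\}$, define
\[
Q(x,\beta)=\inf\{y:G(y|x)\ge\beta\},\qquad \CoVaR=Q(v_\alpha,\beta).
\]
\citet{HLH} specify $G$ by
\begin{equation}\label{limit}
G(y|x)=\lim_{\varepsilon\downarrow0}\Pr\big\{Y\le y\,\big|\,|X-x|\le\varepsilon\big\}.
\end{equation}
By the Lebesgue differentiation theorem, every version of the conditional distribution gives the same CoVaR as \eqref{limit} for a.e.\ $\alpha$. The choice matters only in Theorem \ref{thm:hard}, where we use \eqref{limit}.

In the proofs of the positive results we shift and rescale so that $\E X=\E Y=0$ and $\Var(X)=\sigma=1$. Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and may change between occurrences. We write $|B|$ for the Lebesgue measure of a set, $\TV(w)$ for the total variation of a function on $\R$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. We use three standard facts.

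\begin{description}
\item[(F1)] If $P$ is a polynomial of degree at most $k$, then $\E|\nabla P(Z)|^2\le k\Var(P(Z))$, and $\|P(Z)\|_r\le(r-1)^{k/2}\|P(Z)\|_2$ for $r\ge2$ \citep{Janson}. By Minkowski's inequality, the second bound extends to the Euclidean norm of a vector of such polynomials.
\item[(F2)] $\Pr\{X\in B\}\le C|B|^{1/k}$ for every interval $B$ \citep{CW}.
\item[(F3)] The Hardy--Littlewood maximal function of a measure of mass $\nu$ on $\R$ exceeds $L$ on a set of measure at most $C\nu/L$. Hence, if $w$ agrees a.e.\ with a function of total variation at most $\nu$, then every $x$ outside a set of measure at most $C\nu/L$ satisfies
\[
|w(x')-w(x)|\le L|x'-x|\quad\text{for a.e. }x'.
\]
If $w$ is monotone, the inequality extends to all $x'$.
\end{description}

\section{Ellipse-Crossing Estimation}\label{sec:est}

\subsection{Representation of the Conditional Distribution}

Let $\bar Z$ be an independent copy of $Z$, and set
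\[
Z(t)=Z\cos t+\bar Z\sin t,\qquad X(t)=g(Z(t)),\qquad Y(t)=h(Z(t)).
\]
For each $t$, the position $Z(t)$ and the velocity $\dot Z(t)$ are independent standard normal vectors. The function $X(\cdot)$ is a trigonometric polynomial of degree at most $k$. It is nonconstant with probability one (w.p.1), because $X(0)$ and $X(\pi/2)$ are independent and have densities. Thus each set
\[
\cT(x)=\{t\in[0,2\pi):X(t)=x\}
\]
has at most $2k$ points. With the convention $1/0=0$, define
\begin{equation}\label{H}
H(x,y)=\E\bigg[\sum_{t\in\cT(x)}\frac{I\{Y(t)\le y\}}{|\nabla g(Z(t))|}\bigg],\qquad H(x)=H(x,\infty).
\end{equation}

\begin{lemma}\label{lem:rice}
The function $H(x)/\sqrt{8\pi}$ is a density of $X$, and $H(x,y)/H(x)$ is a version of $G(y|x)$.
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be a Borel function. Changing variables on each arc where $X(\cdot)$ is monotone gives
\[
\int\psi(x)H(x,y)\,dx=\int_0^{2\pi}\E\bigg[\psi(X(t))I\{Y(t)\le y\}\frac{|\nabla g(Z(t))^\top\dot Z(t)|}{|\nabla g(Z(t))|}\bigg]dt.
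\]
Given $Z(t)$, the fraction has mean $\sqrt{2/\pi}$. The right-hand side therefore equals $\sqrt{8\pi}\,\E[\psi(X)I\{Y\le y\}]$.
\end{proof}

Throughout Sections \ref{sec:sard} and \ref{sec:asy}, $f$ and $G$ denote these versions. The denominator in \eqref{H} need not vanish when the ellipse is tangent to the level set. Tangencies are what cause the infinite variance in the example of the Introduction.

\subsection{The Estimator}

We do not assume that gradients are available. Let $V$ be a $d\times4$ matrix of independent standard normal variables, independent of the ellipse, and put
\[
q(t)=\frac1{|V^\top\nabla g(Z(t))|},\qquad W(x)=\sum_{t\in\cT(x)}q(t).
\]
Given the ellipse, $q(t)$ is distributed as $1/(\chi_4|\nabla g(Z(t))|)$, where $\chi_4^2$ is chi-squared with four degrees of freedom. The moments $\kappa_r=\E[\chi_4^{-r}]$ are finite for $0<r<4$, and for all $x$ and $y$,
\begin{equation}\label{unbiased}
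\E\bigg[\sum_{t\in\cT(x)}q(t)I\{Y(t)\le y\}\bigg]=\kappa_1H(x,y).
\end{equation}
This suggests the following procedure.

\begin{description}
\item[Step 1.] Generate $n$ independent copies of $X$, and let $\hat v$ be the $\lceil\alpha n\rceil$-th smallest.
\item[Step 2.] Independently generate $n$ copies of $(Z,\bar Z,V)$. For the $i$-th copy, find $\cT_i(\hat v)$, and compute $Y_i(t)$ and $q_i(t)$ at each of its points.
\item[Step 3.] Return the weighted quantile
\[
\hat Y=\inf\bigg\{y:\sum_{i=1}^n\sum_{t\in\cT_i(\hat v)}q_i(t)\big(I\{Y_i(t)\le y\}-\beta\big)\ge0\bigg\}.
\]
If the total weight is zero, return $0$.
\end{description}

Interpolation recovers $X(\cdot)$ from $2k+1$ valuations of $g$. The crossings then solve an equation of degree at most $2k$ in $e^{{\rm i}t}$, which we assume is solved exactly. Each directional derivative in $q(t)$ is recovered from $k+1$ valuations on a line. The procedure thus uses $O(k^2n)$ valuations and has no tuning parameter. If gradients are available, one may use $q(t)=1/|\nabla g(Z(t))|$, and the analysis below holds with $\kappa_r=1$.

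\section{A Dimension-Free Sard Theorem}\label{sec:sard}

The weights are large where the gradient is small. For $g(z)=z_1^k$ with $k\ge2$, the probability that $|\nabla g(Z)|\le\varepsilon$ is of order $\varepsilon^{1/(k-1)}$, which is too large to be ignored. In that example, however, small gradients occur only near one value of $X$. We show that every polynomial behaves in essentially this way.

\subsection{Near-Critical Values}

We need two published results. The first is Theorem 6 in the arXiv version of \citet{Kane14}, where it is obtained from the proof of the decomposition theorem of \citet{Kane17}. The second is due to \citet{Yomdin}; see also Chapter 1 of \citet{YC}.

\medskip\noindent{\bf Kane's theorem.} \emph{For $k,N\ge1$ and $\theta>0$ there is $C=C(k,N,\theta)$ with the following property. Let $g$ be a polynomial of degree at most $k$ with $\|g(Z)\|_2\le1$, and let $0<\varepsilon<1/2$. Then there are $m\le C$ and polynomials $p_1,\ldots,p_m$ on $\R^d$ and $\Psi$ on $\R^m$, all of degree at most $k$, such that $\|p_i(Z)\|_2\le1$, the polynomial $g_0=\Psi(p_1,\ldots,p_m)$ satisfies $\|g(Z)-g_0(Z)\|_2\le C\varepsilon^N$, and}
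\[
\Pr\big\{|\nabla p_1(Z)\wedge\cdots\wedge\nabla p_m(Z)|<\varepsilon^\theta\big\}<\varepsilon^N.
\]

\noindent{\bf Yomdin's theorem.} \emph{If $\Psi$ is a polynomial of degree at most $k$ on $\R^m$ and $R,\gamma>0$, then $\{\Psi(u):|u|\le R,\ |\nabla\Psi(u)|\le\gamma\}$ is covered by $C(k,m)$ intervals of length $R\gamma$.}
\medskip

Up to a factor depending only on $m$, the norm of the exterior product is the product of the singular values of the Jacobian $Dp$ of $p=(p_1,\ldots,p_m)$. Yomdin's theorem needs no bound on the coefficients of $\Psi$, which allows the two results to be combined.

\begin{theorem}\label{thm:sard}
For $k,N\ge1$ and $c\in(0,1)$ there is $C=C(k,N,c)$ with the following property. For every $d$, every polynomial $g$ on $\R^d$ of degree at most $k$ with $\Var(g(Z))=1$, and every $\varepsilon\in(0,1]$, there is a union $S_\varepsilon$ of at most $C$ intervals, each of length at most $\varepsilon^{1-c}$, such that
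\[
\Pr\big\{|\nabla g(Z)|\le\varepsilon,\ g(Z)\notin S_\varepsilon\big\}\le C\varepsilon^N.
\]
\end{theorem}

\begin{proof}
Here constants depend on $k,N,c$. We may assume that $\E g(Z)=0$ and $\varepsilon<1/2$. Apply Kane's theorem with $\theta=c/3$ and with $N+2$ in place of $N$. By (F1) and Markov's inequality with a sufficiently high moment, all of the following hold at $Z$ outside an event of probability at most $C\varepsilon^N$:
\[
|g-g_0|\le\varepsilon,\quad|\nabla g-\nabla g_0|\le\varepsilon,\quad|p|\le\varepsilon^{-\theta},\quad\|Dp\|_{\rm op}\le\varepsilon^{-\theta/m},\quad|\nabla p_1\wedge\cdots\wedge\nabla p_m|\ge\varepsilon^\theta.
\]
The last two bounds imply that $Dp$ has rank $m$, with smallest singular value at least $\varepsilon^{2\theta}/C$. Suppose in addition that $|\nabla g(Z)|\le\varepsilon$. Since $\nabla g_0=(Dp)^\top\nabla\Psi(p)$, we obtain
\[
|\nabla\Psi(p(Z))|\le C\varepsilon^{-2\theta}|\nabla g_0(Z)|\le C\varepsilon^{1-2\theta}.
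\]
By Yomdin's theorem with $R=\varepsilon^{-\theta}$, the value $g_0(Z)$ lies in a deterministic union of at most $C$ intervals of length $C\varepsilon^{1-c}$. Enlarge these by $\varepsilon$ on each side and subdivide them to obtain $S_\varepsilon$.
\end{proof}

Theorem \ref{thm:sard} is consistent with example \eqref{kupka}. There may be exponentially many critical values, but at a given scale a bounded number of short intervals accounts for all but $C\varepsilon^N$ of the near-critical probability.

\begin{remark}
Fix $r,\eta>0$. Take $N=r+1$ and $c=1/2$, and let $S$ be the union of the sets $S_{2^{-j}}$ over $j\ge j_0(k,r,\eta)$. For large $j_0$, (F2) and a sum over dyadic scales give
\[
\Pr\{X\in S\}\le\eta,\qquad\E\big[|\nabla g(Z)|^{-r}I\{X\notin S\}\big]\le C(k,r,\eta).
\]
Thus uniform negative moments, which \citet{HMP} obtain near the normal distribution, hold for every Gaussian polynomial away from a small set of its values.
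\end{remark}

\begin{remark}\label{rem:quad}
For delta-gamma portfolios neither cited theorem is needed. The set $\{|\nabla g|\le\varepsilon\}$ is then convex, so on this set $g$ agrees with an $\varepsilon$-Lipschitz function on $\R^d$. Gaussian concentration gives Theorem \ref{thm:sard} with one interval and the probability bound $2\exp(-\varepsilon^{-2c}/8)$.
\end{remark}

\subsection{Moments of the Weights}

Theorem \ref{thm:sard} concerns a single Gaussian point. We first extend it to all points of an ellipse simultaneously.

\begin{lemma}\label{lem:path}
For each $j\ge1$ there is a union $\cE_j$ of at most $C$ intervals of length at most $C2^{-j/2}$ such that the event
\[
A_j=\big\{\text{for some }t,\ |\nabla g(Z(t))|\le2^{-j}\text{ and }X(t)\notin\cE_j\big\}
\]
has probability at most $C2^{-4j}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-j}$. Take $S_{2\varepsilon}$ from Theorem \ref{thm:sard} with $c=1/2$ and $N=6$, and let $\cE_j$ be its closed $\varepsilon$-neighborhood. Let $\Xi(t)=(X(t),\nabla g(Z(t)))$ and $\Theta=\max_t|\dot\Xi(t)|$. Every trigonometric polynomial $w$ of degree at most $k$ satisfies $\max_t\dot w(t)^2\le C\int_0^{2\pi}w(t)^2dt$. Summing over coordinates gives $\Theta^2\le C\int_0^{2\pi}|\Xi(t)|^2dt$. By (F1), $\E[\Theta^4]\le C$, so $\Pr\{\Theta>1/\varepsilon\}\le C\varepsilon^4$.

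On $A_j\cap\{\Theta\le1/\varepsilon\}$, the conditions $|\nabla g(Z(t))|\le2\varepsilon$ and $X(t)\notin S_{2\varepsilon}$ hold on an arc of length $2\varepsilon^2$. The expected measure of the set of such $t$ is at most $C\varepsilon^6$ by Theorem \ref{thm:sard}. Markov's inequality completes the proof.
\end{proof}

Fix $\eta\in(0,1/4)$ and set
\[
M=1/\eta,\qquad\rho_j=2^{-j/(12k)},\qquad J=\min\{j:\rho_j\le\eta\},\qquad\cE=\bigcup_{j\ge J}\cE_j.
\]
We write $K$ for any constant of the form $C\eta^{-ak}$, where $a$ is an absolute constant. Its value may also change between occurrences. In particular, $M\le K$ and $2^J\le K$.

\begin{lemma}\label{lem:mom}
For every $x\notin\cE$, we have $\E[W(x)^3]\le K$ and $f(x)\le K$, and w.p.1 every crossing has positive weight.
\end{lemma}

\begin{proof}
Let $\lambda$ be the minimum of $|\nabla g(Z(t))|$ over $\cT(x)$, with $\lambda=\infty$ if there is no crossing. For $j\ge J$ we have $\{\lambda\le2^{-j}\}\subset A_j$. Hence $\lambda>0$ w.p.1, and
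\[
\E[\lambda^{-3}]\le2^{3J}+\sum_{j\ge J}2^{3(j+1)}\Pr(A_j)\le K.
\]
Conditioning on the ellipse gives $\E[W(x)^3]\le(2k)^3\kappa_3\E[\lambda^{-3}]$. The bound on $f$ follows from \eqref{unbiased}.
\end{proof}

If $\alpha$ is uniform on $(0,1)$, then $v_\alpha$ has density $f$. Lemma \ref{lem:mom} therefore gives, for every measurable $B\subset\R$,
\begin{equation}\label{pull}
\big|\{\alpha:v_\alpha\in B\setminus\cE\}\big|\le K|B|.
\end{equation}

\subsection{Dependence on the Conditioning Level}

Because $v_\alpha$ is estimated, we must also control how $H(x,y)$ changes with $x$. A derivative bound off $\cE$ would not suffice, since $\cE$ may be dense. Instead we modify $H$ on $\cE$ so that it has bounded variation on the whole line.

\begin{lemma}\label{lem:bv}
There is a Borel function $\tilde H(x,y)\ge0$, nondecreasing in $y\in(-\infty,\infty]$, that equals $H(x,y)$ for $x\notin\cE$. Writing $\tilde H(x)=\tilde H(x,\infty)$, we have
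\[
\TV(\tilde H(\cdot))\le K\qquad\text{and}\qquad\TV(\tilde H(\cdot,y))\le\nu_0(y),\quad\text{where }\int_{-M}^M\nu_0(y)\,dy\le K.
\]
\end{lemma}

\begin{proof}
Write $\gamma(t)=|\nabla g(Z(t))|$. For fixed $y$, define
\begin{align*}
\psi_{J-1}(t)&=\gamma(t)^{-1}I\{\gamma(t)>2^{-J},\ Y(t)\le y\},\\
\psi_j(t)&=\gamma(t)^{-1}I\{2^{-j-1}<\gamma(t)\le2^{-j},\ X(t)\notin\cE_j,\ Y(t)\le y\},\qquad j\ge J,
\end{align*}
and let $\tilde H(x,y)=\sum_{j\ge J-1}\E[\sum_{t\in\cT(x)}\psi_j(t)]$. This equals $H(x,y)$ for $x\notin\cE$. Moreover $0\le\psi_j\le2^{j+1}$, and for $j\ge J$ the function $\psi_j$ vanishes identically unless $A_j$ occurs. In particular, $\tilde H$ is finite.

Fix an ellipse and an index $j$. Let $\ell(y)$ be the number of $t\in[0,2\pi)$ with $Y(t)=y$, so that $\ell(\infty)=0$, and suppose that it is finite. Cut the circle at these points, at the zeros of $\dot X$, and at the points where $X(t)$ is an endpoint of an interval of $\cE_j$. If $\gamma$ is nonconstant, cut also at the stationary points of $\gamma^2$ and at the points where $\gamma\in\{2^{-j-1},2^{-j}\}$. Since $X$ and $\gamma^2$ are trigonometric polynomials of degree at most $2k$, there are at most $C(1+\ell(y))$ cuts.

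On each resulting open arc, $X$ is strictly monotone and $\psi_j$ is monotone. The arc's contribution to $x\mapsto\sum_{t\in\cT(x)}\psi_j(t)$ is thus monotone on an interval and zero elsewhere, and has variation at most $2^{j+2}$. The same bound holds for each cut point. Summing and taking expectations gives
\[
\TV(\tilde H(\cdot,y))\le\nu_0(y):=\E[\Lambda(1+\ell(y))],\qquad\Lambda=C\Big(2^J+\sum_{j\ge J}2^jI\{A_j\}\Big).
\]
Lemma \ref{lem:path} yields $\|\Lambda\|_2\le K$, which proves the bound for $y=\infty$.

Finally, Banach's indicatrix formula gives $\int\ell(y)\,dy=\int_0^{2\pi}|\dot Y(t)|\,dt$. By Rademacher's theorem and Fubini's theorem, w.p.1 we have $\dot Y(t)=\nabla h(Z(t))^\top\dot Z(t)$ for a.e.\ $t$. The right-hand side has second moment $\sigma^2=1$. Hence $\|\int\ell(y)\,dy\|_2\le2\pi$, and the Cauchy--Schwarz inequality gives $\int_{-M}^M\nu_0(y)\,dy\le\|\Lambda\|_2(2M+2\pi)\le K$.
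\end{proof}

\section{Convergence of the Estimator}\label{sec:asy}

\subsection{The Errors of the Two Stages}

Let $\cR=\{x\notin\cE:H(x)\ge\eta^2\}$. The next two lemmas show that the first stage usually lands in $\cR$, and that the second stage is accurate whenever it does.

\begin{lemma}\label{lem:first}
There is a set $\mathcal A\subset(0,1)$ of measure at least $1-C\eta$ such that, for $\alpha\in\mathcal A$, we have $v_\alpha\in\cR\cap[-M,M]$, the density of $\hat v$ is at most $K\sqrt n$ on $\cR$, and
\[
\Pr\{\hat v\notin\cR\}\le\frac Kn,\qquad\Pr\{|\hat v-v_\alpha|>r\}\le\frac K{nr^2}\quad(0<r\le1).
\]
\end{lemma}

\begin{proof}
By (F2), $F(\cE_j)$ is a union of at most $C$ intervals of total length at most $C\rho_j^6$. Let $\mathcal A$ consist of the levels $\alpha$ such that
\begin{enumerate}
\item[(a)] $2\eta\le\alpha\le1-2\eta$;
\item[(b)] the distance from $\alpha$ to $F(\cE_j)$ exceeds $\rho_j$ for all $j\ge J$, so that $v_\alpha\notin\cE$;
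\item[(c)] $H(v_\alpha)\ge2\eta^2$;
\item[(d)] $|v_u-v_\alpha|\le K|u-\alpha|$ whenever $|u-\alpha|\le\eta$;
\item[(e)] $|\tilde H(x)-\tilde H(v_\alpha)|\le K|x-v_\alpha|$ for a.e.\ $x$.
\end{enumerate}
Each successive condition removes a set of measure at most $C\eta$. For (b), use $\sum_{j\ge J}\rho_j\le C\eta$. Chebyshev's inequality gives $|v_u|\le M$ for $u\in[\eta,1-\eta]$, so (c) removes at most $\int_{-M}^M2\eta^2dx=4\eta$. For (d), apply (F3) to $u\mapsto v_u$ on $[\eta,1-\eta]$, extended by constants. For (e), use Lemma \ref{lem:bv}, (F3) and \eqref{pull}.

The variable $\hat u=F(\hat v)$ is the $\lceil\alpha n\rceil$-th order statistic of $n$ uniform variables. By (a) and Stirling's formula, its beta density is at most $K\sqrt n$. Together with Lemma \ref{lem:mom}, this bounds the density of $\hat v$. Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\Pr\{|\hat u-\alpha|\ge s\}\le2e^{-2ns^2}\le\min\Big\{\frac1{ns^2},\frac1{n^2s^4}\Big\}.
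\end{equation}
With (d), this proves the bound on $|\hat v-v_\alpha|$. Next, bound $\Pr\{\hat u\in F(\cE_j)\}$ by the density when $\rho_j$ is small, and by (b) and \eqref{hoeff} otherwise. The resulting sums are geometric, and
\[
\Pr\{\hat v\in\cE\}\le\sum_{j:\,\rho_j\le n^{-1/4}}K\sqrt n\,\rho_j^6+\sum_{j:\,\rho_j>n^{-1/4}}\frac1{n^2\rho_j^4}\le\frac Kn.
\]
Finally, since $\hat v$ has a density, (c)--(e) imply that $\tilde H(\hat v)\ge\eta^2$ w.p.1 on $\{|\hat u-\alpha|\le1/K\}$, for a suitable $K$. One more use of \eqref{hoeff} gives $\Pr\{\hat v\notin\cR\}\le K/n$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $x\in\cR$ and $0<r<\min\{\beta,1-\beta\}$. Given $\hat v=x$, with probability at least $1-K/(nr^2)$ the total weight is positive and
\[
Q(x,\beta-r)\le\hat Y\le Q(x,\beta+r).
\]
\end{lemma}

\begin{proof}
Attach an independent uniform variable $\xi_i$ on $(0,1)$ to the $i$-th ellipse. At each crossing put
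\[
U_i(t)=(1-\xi_i)\,G(Y_i(t){-}\,|\,x)+\xi_i\,G(Y_i(t)\,|\,x).
\]
If a random variable has distribution $G(\cdot|x)$, this transform of it is uniform, and $Q(x,\cdot)$ recovers the variable from the transform w.p.1 \citep{Ru}. Let $\mu(x)=\kappa_1H(x)\ge\kappa_1\eta^2$. By \eqref{unbiased} and the positivity of the weights, $Y_i(t)=Q(x,U_i(t))$ at all crossings w.p.1. Also by \eqref{unbiased}, for $b\in(0,1)$ the independent variables
\begin{equation}\label{D}
D_i(b)=\sum_{t\in\cT_i(x)}q_i(t)\big(I\{U_i(t)\le b\}-\beta\big)
\end{equation}
have mean $\mu(x)(b-\beta)$. They satisfy $|D_i(b)|\le W_i(x)$.

If the total weight is positive, the monotonicity of $Q(x,\cdot)$ gives
\begin{equation}\label{U}
\hat Y=Q(x,\hat U),\qquad\hat U=\inf\Big\{b:\sum_{i=1}^nD_i(b)\ge0\Big\}.
\end{equation}
By Lemma \ref{lem:mom} and Chebyshev's inequality, $\sum_iD_i(\beta-r)<0<\sum_iD_i(\beta+r)$ with probability at least $1-K/(nr^2)$. On this event the total weight is positive and $|\hat U-\beta|\le r$.
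\end{proof}

For every $\alpha\in\mathcal A$ and every $\beta$, these lemmas and \eqref{hoeff} place $\hat Y$, with high probability, between two true CoVaRs whose levels are within $O(n^{-1/2})$ of $(\alpha,\beta)$. It remains to convert this error in the levels into an error in the loss.

\subsection{Rate of Convergence}

For $(x,b)\in\R^2$, define
\[
\tilde G(y|x)=\frac{\tilde H(x,y)}{\max\{\tilde H(x),\eta^2\}},\qquad\tilde Q(x,b)=-M+\int_{-M}^MI\{\tilde G(y|x)<b\}\,dy.
\]
The function $\tilde Q$ is nondecreasing in $b$. For $x\in\cR$ and $b\in(0,1)$, it is $Q(x,b)$ truncated to $[-M,M]$.

\begin{lemma}\label{lem:lip}
For each $L>0$ there is a set $\cB\subset\R^2$ of area at most $K/L$ with the following property. If $|x|\le M$ and $(x,\beta)\notin\cB$, then for every $r>0$ and a.e.\ $x'$,
\[
|\tilde Q(x',\beta\pm r)-\tilde Q(x,\beta)|\le L(2r+|x'-x|).
\]
\end{lemma}

\begin{proof}
Since $\tilde H(x,y)\le\tilde H(x)$, we have $\TV(\tilde G(y|\cdot))\le\eta^{-2}[\nu_0(y)+\TV(\tilde H(\cdot))]$. Lemma \ref{lem:bv} therefore gives
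\begin{equation}\label{shift}
\iint|\tilde Q(x+s,b)-\tilde Q(x,b)|\,dx\,db\le\int_{-M}^M\int|\tilde G(y|x+s)-\tilde G(y|x)|\,dx\,dy\le K|s|.
\end{equation}
Let $\nu(b)=\liminf_{i\to\infty}i\int|\tilde Q(x+1/i,b)-\tilde Q(x,b)|\,dx$. By Fatou's lemma, $\int\nu(b)\,db\le K$. When $\nu(b)$ is finite, the distributional derivative of $\tilde Q(\cdot,b)$ is a measure of total mass at most $\nu(b)$, so (F3) applies to this function.

Let $\cB$ be the union of the following three sets.
\begin{itemize}
\item $\cB_1$ consists of the points $(x,b)$ such that $|\tilde Q(x',b)-\tilde Q(x,b)|>L|x'-x|$ for a set of $x'$ of positive measure. By (F3) in the variable $x$, its area is at most $K/L$.
\item $\cB_2$ consists of the points $(x,\beta)$ such that, for some $r>0$, the set $\{b:|b-\beta|\le2r,\ (x,b)\in\cB_1\}$ has measure greater than $r/2$. By the maximal inequality in the variable $b$, its area is at most $C|\cB_1|$.
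\item $\cB_3$ consists of the points $(x,\beta)$ with $|x|\le M$ such that $|\tilde Q(x,b)-\tilde Q(x,\beta)|>L|b-\beta|$ for some $b$. By (F3) for monotone functions, its area is at most $CM^2/L$.
\end{itemize}
Suppose that $|x|\le M$ and $(x,\beta)\notin\cB$. Then some $b\in[\beta+r,\beta+2r]$ has $(x,b)\notin\cB_1$. For a.e.\ $x'$,
\[
\tilde Q(x',\beta\pm r)\le\tilde Q(x',b)\le\tilde Q(x,b)+L|x'-x|\le\tilde Q(x,\beta)+2Lr+L|x'-x|.
\]
Choosing $b\in[\beta-2r,\beta-r]$ gives the lower bound.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $a$ and constants $C_k$ such that the following holds. Suppose that Assumption \ref{ass} is satisfied, in any dimension $d$, and let $\eta\in(0,1)$. Then there is a set $\mathcal N\subset(0,1)^2$ of area at most $\eta$ such that, for all $(\alpha,\beta)\notin\mathcal N$, all $n\ge1$ and all $\varepsilon\in(0,1]$,
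\[
\Pr\big\{|\hat Y-\CoVaR|>\varepsilon\sigma\big\}\le\frac{C_k\,\eta^{-ak}}{n\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
It suffices to take $\eta<1/4$ and find a set of area at most $C\eta$, because we may then rescale $\eta$. By \eqref{pull} and Lemma \ref{lem:lip}, we can choose $L$ with $M\le L\le K$ so that the pairs with $\alpha\in\mathcal A$ and $(v_\alpha,\beta)\in\cB$ have area at most $\eta$. Call a pair \emph{good} if
\[
\alpha\in\mathcal A,\qquad\eta\le\beta\le1-\eta,\qquad(v_\alpha,\beta)\notin\cB,\qquad|\CoVaR|\le M/2.
\]
For uniformly distributed $(\alpha,\beta)$, the variable $\CoVaR$ has the distribution of $Y$. The last condition thus removes an area of at most $4\eta^2$. Hence the set $\mathcal N$ of pairs that are not good has area at most $C\eta$.

Fix a good pair, so that $\tilde Q(v_\alpha,\beta)=\CoVaR$, and let $r=\varepsilon/(3L)<\eta$. By Lemmas \ref{lem:first} and \ref{lem:second}, with probability at least $1-K/(n\varepsilon^2)$,
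\[
\hat v\in\cR,\qquad|\hat v-v_\alpha|\le r,\qquad Q(\hat v,\beta-r)\le\hat Y\le Q(\hat v,\beta+r).
\]
Since $\hat v$ has a density, Lemma \ref{lem:lip} gives $|\tilde Q(\hat v,\beta\pm r)-\CoVaR|\le\varepsilon$ w.p.1 on this event. Because $M/2+1<M$, neither value is truncated. Thus $\tilde Q(\hat v,\beta\pm r)=Q(\hat v,\beta\pm r)$, and $|\hat Y-\CoVaR|\le\varepsilon$.
\end{proof}

The set $\mathcal N$ depends on the portfolios, but not on $n$ or $\varepsilon$, and the estimator never has to identify it. For example, suppose that the levels are drawn uniformly from a square of side $\delta$ around $(0.95,0.95)$. Then, for every pair of portfolios satisfying Assumption \ref{ass}, the error at the drawn levels exceeds $\varepsilon\sigma$ with probability at most $\eta/\delta^2+C_k\eta^{-ak}/(n\varepsilon^2)$.

\subsection{Asymptotic Normality}

Let $\tau^2(x,\beta)=\Var(D_1(\beta))/\mu(x)^2$, with $D_1$ as in \eqref{D}. The following theorem is proved in Appendix \ref{app:clt}.

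\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass}, for a.e.\ $(\alpha,\beta)$ the function $Q$ has an approximate gradient $(Q_1,Q_2)$ at $(v_\alpha,\beta)$, and
\[
\sqrt n\,(\hat Y-\CoVaR)\Rightarrow N\Big(0,\ \frac{\alpha(1-\alpha)}{f(v_\alpha)^2}\,Q_1^2+\tau^2(v_\alpha,\beta)\,Q_2^2\Big).
\]
The limiting variance is finite, and may be zero.
\end{theorem}

The first term is the cost of estimating the value-at-risk. It has the same order as the second, so a confidence interval must account for both stages. When the limiting variance is positive, the usual $t$-interval from a fixed number of independent runs of Steps 1--3 is asymptotically valid.

\section{Limits of Estimation}\label{sec:lim}

\subsection{Optimality of the Rate}

In a fixed dimension, finitely many valuations determine a polynomial. One might therefore hope for a rate faster than $n^{-1/2}$. No such rate holds uniformly in $d$, even for linear portfolios.

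\begin{theorem}\label{thm:low}
For every $n$ there is $d$ with the following property. Let $(\alpha,\beta)$ have any distribution on $[3/4,1)\times(0,1)$. Consider any randomized algorithm that sees the levels, evaluates $g$ and $h$ at no more than $n$ adaptively chosen points, and returns $\check Y$. Then there is a nonzero linear function $g=h$ on $\R^d$ for which
\[
\Pr\Big\{|\check Y-\CoVaR|>\frac{\sigma}{40\sqrt n}\Big\}\ge\frac14.
\]
\end{theorem}

\begin{proof}
Let $\gamma=1/(4\sqrt n)$. Draw $s$ uniformly from $\{1,1+\gamma\}$, draw $\delta\sim N(0,s^2I_d)$, and set $g(z)=h(z)=\delta^\top z$. Then $\sigma=|\delta|$ and $\CoVaR=|\delta|z_\alpha$, where $z_\alpha>2/3$ is the standard normal quantile. Choose $d\ge n$ so large that $\big||\delta|/\sqrt d-s\big|\le\gamma/4$ with probability at least $0.9$.

By linearity we may assume that there are exactly $n$ queries and that they are orthonormal. Given $s$ and the past, each answer is then $N(0,s^2)$. The Kullback--Leibler divergence between the two laws of the transcript is at most $n\gamma^2=1/16$. By Pinsker's inequality, every rule for guessing $s$ errs with probability at least $0.4$.

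If $|\delta|/\sqrt d$ is within $\gamma/4$ of $s$ and the error of $\check Y$ is at most $\sigma/(40\sqrt n)$, then $|\check Y/(z_\alpha\sqrt d)-s|<\gamma/2$, which identifies $s$. The error bound must therefore fail with probability at least $0.3$ on average over $\delta$, and hence with probability at least $1/4$ for some $\delta\ne0$.
\end{proof}

Because the levels may be uniformly distributed, the lower bound persists when a set of levels of small area is discarded.

\subsection{Necessity of the Exceptional Levels}

Ordinary simulation estimates the value-at-risk at any fixed level, because events of negligible probability have a negligible effect on $F$. CoVaR behaves differently. At a particular level, the conditional distribution may be carried by a region of exponentially small probability, and deciding whether such a region exists can be a hard combinatorial problem.

\begin{theorem}\label{thm:hard}
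Fix rational $\alpha,\beta\in(0,1)$. Given a polynomial $g$ of degree nine with rational coefficients, and with $h$ a coordinate function, it is NP-hard to compute a number within $\sigma=1$ of $\CoVaR$. This holds on instances for which the limit \eqref{limit} exists at $x=v_\alpha$ and is a continuous distribution function.
\end{theorem}

The proof is in Appendix \ref{app:hard}. Unless ${\rm NP}\subset{\rm BPP}$, no polynomial-time estimator can satisfy Theorem \ref{thm:main} with $\mathcal N$ empty, even if it is given all the coefficients and the constant may grow polynomially with the input size.

\section{Conclusions}\label{sec:con}

A bound on the degree of the conditioning loss suffices to estimate CoVaR at the rate $n^{-1/2}$, uniformly in the positions and the number of risk factors, at all but a small set of confidence levels. The rate cannot be improved, and the exceptional set cannot be removed efficiently unless ${\rm NP}\subset{\rm BPP}$.

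These results are theoretical, and we have not tested the estimator numerically. For $k=2$ the constants can be made explicit through Remark \ref{rem:quad}. For larger $k$ they inherit the Ackermann-type bounds of Kane's theorem, although the estimator itself never computes a decomposition. Better constants, heavy-tailed risk factors, and the least degree at which Theorem \ref{thm:hard} holds are left open.

\appendix

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Almost every pair is good for some $\eta\in\{1/5,1/6,\ldots\}$. It therefore suffices to fix $\eta$ and treat a.e.\ good pair. Write $v=v_\alpha$, and set $\tau(x,\beta)=0$ for $x\notin\cR$.

By \eqref{shift} and monotonicity in $b$, the function $\tilde Q$ has locally bounded variation on $\R^2$. Such a function is differentiable in the $L^1$ sense at a.e.\ point \citep[Section 6.1]{EG}. Since $X$ has a density, we may discard a null set of pairs and assume that
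\begin{equation}\label{blow}
R_n(s,w):=\sqrt n\Big[\tilde Q\Big(v+\frac s{\sqrt n},\beta+\frac w{\sqrt n}\Big)-\tilde Q(v,\beta)\Big]\to Q_1s+Q_2w\quad\text{in }L^1_{\rm loc}(\R^2).
\end{equation}
We may also assume that $F'(v)=f(v)>0$, that $v$ is a density point of $\cR$, and that $\tau(\cdot,\beta)$ is approximately continuous at $v$. Because $|\tilde Q(v,\beta)|\le M/2$, the functions $Q$ and $\tilde Q$ agree on a set of density one at $(v,\beta)$. Thus $(Q_1,Q_2)$ is the approximate gradient of $Q$.

\medskip\noindent\emph{First stage.} Let $S_n=\sqrt n(\hat v-v)$. Then $S_n\Rightarrow N(0,\alpha(1-\alpha)/f(v)^2)$ \citep[Section 2.3.3]{Serfling}. By Lemma \ref{lem:first}, $\Pr\{\hat v\in\cR\}\to1$ and $\Pr\{S_n\in B,\ \hat v\in\cR\}\le K|B|$ for every Borel set $B$. Consequently, functions of $s$ that tend to zero locally in measure tend to zero in probability when evaluated at $S_n$. In particular, $\tau(\hat v,\beta)\to\tau(v,\beta)$ in probability.

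By monotonicity, $R_n(s,w)$ lies between the averages of $R_n(s,\cdot)$ over $[w-\delta,w]$ and $[w,w+\delta]$. Applying \eqref{blow} and letting $\delta\downarrow0$ shows that, for each fixed $w$, $R_n(s,w)\to Q_1s+Q_2w$ locally in measure in $s$. Using a finite grid and monotonicity once more, we obtain, for every $w_0>0$,
\begin{equation}\label{unif}
\sup_{|w|\le w_0}|R_n(S_n,w)-Q_1S_n-Q_2w|\to0\quad\text{in probability}.
\end{equation}

\noindent\emph{Second stage.} We work on the event that $\hat v\in\cR$ and the total weight is positive, whose probability tends to one. Put
\[
T_n=\sqrt n(\hat U-\beta),\qquad\Gamma_n=-\frac1{\mu(\hat v)\sqrt n}\sum_{i=1}^nD_i(\beta).
\]
Given $\hat v=x\in\cR$, the variables $D_i(\beta)/\mu(x)$ are centered, and their third absolute moments are at most $K$. The conditional characteristic function of $\Gamma_n$ at $\theta$ is therefore $\exp(-\theta^2\tau^2(x,\beta)/2)+o(1)$, uniformly in $x\in\cR$. It follows that $(S_n,\Gamma_n)$ converges to a pair of independent normal variables, the second having variance $\tau^2(v,\beta)$.

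Fix $w$ and let $\Delta_i=D_i(\beta+w/\sqrt n)-D_i(\beta)$. Given $\hat v=x\in\cR$, this variable has constant sign and mean $\mu(x)w/\sqrt n$, and $|\Delta_i|\le W_i(x)$. Hence
\[
\E[\Delta_i^2]\le\big(\E|\Delta_i|\cdot\E[W(x)^3]\big)^{1/2}\le K|w|^{1/2}n^{-1/4}.
\]
Chebyshev's inequality now gives
\[
\frac1{\mu(\hat v)\sqrt n}\sum_{i=1}^nD_i\Big(\beta+\frac w{\sqrt n}\Big)=w-\Gamma_n+o_{\Pr}(1).
\]
The left-hand side is nonnegative exactly when $T_n\le w$. Since $\Gamma_n$ is tight, applying this on a finite grid of values of $w$ shows that $T_n-\Gamma_n\to0$ in probability.

By \eqref{unif}, $R_n(S_n,T_n)=Q_1S_n+Q_2\Gamma_n+o_{\Pr}(1)$. In particular, $|\tilde Q(\hat v,\hat U)|<M$ with probability tending to one. On that event, \eqref{U} gives $\sqrt n(\hat Y-\CoVaR)=R_n(S_n,T_n)$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We reduce from the NP-complete problem {\sc Exact Cover}: given a matrix $A$ with entries in $\{0,1\}$, decide whether $Az=\mathbf 1$ has a solution with entries in $\{0,1\}$. By repeating rows and adding zero columns, we may assume that $A$ is $m\times m$, with $m$ larger than any given constant. Here $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

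\medskip\noindent\emph{The portfolios.} Define
\[
R(z)=\sum_{i=1}^mz_i^2(1-z_i)^2+|Az-\mathbf 1|^2,\qquad p(y,z)=128m^2R(z)+(y-m)^2-1.
\]
In polynomial time we can find a rational $b$ with $\alpha-2^{-m^3}\le\Phi(b)<\alpha$. Let the risk factors be independent standard normal variables $Z_0,Y,Z_1,\ldots,Z_m$, let $P=p(Y,Z_1,\ldots,Z_m)$, and set
\[
X=(Z_0-b)P^2.
\]
This polynomial has degree nine and can be expanded in polynomial time.

Since $\Pr\{X\le0\}=\Phi(b)$, the level $x=v_\alpha$ is positive and $\Pr\{0<X\le x\}\le2^{-m^3}$. We have $\E|P|\le Cm^4$, so $P^2\le m^9$ with probability at least $1/2$ for large $m$. Hence $\Phi(b+xm^{-9})-\Phi(b)\le2\cdot2^{-m^3}$, which gives
\begin{equation}\label{xsmall}
0<x\le Cm^92^{-m^3}\le1.
\end{equation}
Given all risk factors except $Z_0$, the density of $X$ at $x$ is $w=\varphi(b+x/P^2)/P^2$. This is continuous in $x$, and is bounded uniformly in $P\ne0$ for $x$ in a compact subset of $(0,\infty)$. By dominated convergence, the limit \eqref{limit} exists and equals
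\[
G(y|x)=\frac{\E[wI\{Y\le y\}]}{\E[w]},
\]
which is a continuous distribution function.

\medskip\noindent\emph{If there is no solution.} Suppose that $R(z)<1/(64m^2)$ for some $z$. Then each $z_i$ is within $1/(4m)$ of $0$ or $1$. Rounding $z$ changes each entry of $Az$ by at most $1/4$, and each entry was within $1/8$ of $1$. The rounded vector would thus be a solution. Therefore $p\ge1$ everywhere.

It follows that $w\le1$, and that $w\ge cm^{-9}$ with probability at least $1/2$. For large $m$,
\[
1-G(m/2\,|\,x)\le Cm^9e^{-m^2/8}<1-\beta,
\]
so $\CoVaR\le m/2$.

\medskip\noindent\emph{If there is a solution $z^*$.} On the cube $z^*+[-m^{-3},m^{-3}]^m$ we have $R\le4m^{-5}+m^{-3}$. For large $m$, this cube has Gaussian measure at least $e^{-m^2}$, and $128m^2R\le1/2$ on it.

Fix $z$ in the cube. As $y$ runs from $m$ to $m+2$, the function $p(y,z)$ increases from a negative value to at least $3$, with slope at most $4$. It therefore lies in $[\sqrt x,2\sqrt x]$ on an interval of length at least $\sqrt x/4$. On that interval, $w\ge c/x$ and $\varphi(y)\ge e^{-m^2}$. Hence $\E[w]\ge cx^{-1/2}e^{-2m^2}$. On $\{Y\le m-2\}$ we have $P\ge3$ and $w\le1$. By \eqref{xsmall}, for large $m$,
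\[
G(m-2\,|\,x)\le C\sqrt x\,e^{2m^2}<\beta,
\]
so $\CoVaR\ge m-2$.

\medskip
For large $m$, any number within $1$ of $\CoVaR$ distinguishes the two cases. \qed

\end{document}
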